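# Robust Local Differential Privacy without Public Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users hold records $X=(S,U)$ in which only $S$ is sensitive. Robust Local Differential Privacy (RLDP) hides $S$ under every distribution in a confidence set, which is normally computed from a public sample of unprotected records. We ask whether this set can be learned from the released reports themselves, and how many users are then needed to estimate the distribution of $U$ within each sensitive group. We determine this number up to a universal constant, jointly in the alphabet sizes, the group size, the accuracy, the privacy level $\varepsilon\le1$ and the (small) failure probability $\alpha$ of the confidence sets. At high accuracy it is linear in the alphabet size of $U$ and independent of $\varepsilon$. Under ordinary local differential privacy it is quadratic in the alphabet size and proportional to $\varepsilon^{-2}$. The optimal scheme refines a partition of the alphabet and then repeatedly contracts its confidence set. The lower bound holds for all sequential schemes and all confidence sets.

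## I. Introduction

An aggregator wants to know how an attribute $U\in\mathcal U$ is distributed within the groups defined by a sensitive attribute $S\in\mathcal S$. Each user releases a randomised report $Y$ of her record $X=(S,U)$. The report must hide her group, also from an attacker who exploits the correlation between $S$ and $U$:
$$\mathbb P(Y=y\mid S=s)\le e^{\varepsilon}\,\mathbb P(Y=y\mid S=s')\quad\text{for all }y,s,s'.\tag{1}$$

Whether (1) holds depends on the unknown distribution $P$ of $X$. Lopuhaä-Zwakenberg and Goseling [1] therefore require it for every $P$ in an uncertainty set $\mathcal F$, and call this Robust Local Differential Privacy (RLDP). If $\mathcal F$ contains all distributions, they find that little is gained over ordinary local differential privacy (LDP). If $\mathcal F$ is a confidence set computed from public records, the reports can be much more informative.

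The second option needs a sample of people whose sensitive attribute has been published. That sample also already reveals much of what the aggregator wants to learn. In this paper we remove it. Users arrive one at a time, and the confidence set that protects each user is computed from the reports of her predecessors. A smaller set permits a more informative protocol, which in turn shrinks the set faster. We determine how much this feedback is worth.

### A. Contributions

Write $a_1=|\mathcal S|$ and $a_2=|\mathcal U|$. We require (1) to hold for all users, except with probability $\alpha$, and put $L=\log(1/\alpha)$. The task is to estimate $P_{\mathcal U|s}$ within $\ell_1$-distance $\eta$ for each group with $P_s\ge p$. For $\varepsilon\le1$ and $\alpha\le\varepsilon/(a_1a_2)$, we show that the number of users needed is, up to a universal constant,
$$N^*=\frac{a_2}{p^2\eta^2}+\frac{a_2}{p^2\varepsilon^2}\min\left\{\frac{a_2}{\eta^2},\;L\log\Big(1+\frac1{\eta\sqrt L}\Big)\right\}.\tag{2}$$
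This expression has three regimes.

| Accuracy | Order of $p^2N^*$ |
|---|---|
| $\eta\ge a_2/\sqrt L$ | $a_2^2/(\varepsilon^2\eta^2)$ |
| $1/\sqrt L\le\eta\le a_2/\sqrt L$ | $a_2\sqrt L/(\varepsilon^2\eta)$ |
| $\eta\le1/\sqrt L$ | $a_2/\eta^2+(a_2L/\varepsilon^2)\log\big(2/(\eta\sqrt L)\big)$ |

The first row is the cost under LDP. In the last row the privacy parameters enter only through an additive term that is logarithmic in $1/\eta$. With unprotected records the cost would be of order $a_2/(p\eta^2)$. For groups of constant probability, privacy therefore costs only a constant factor as $\eta\to0$, however small $\varepsilon$ is.

The result has three parts.

- We give an explicit scheme that uses $O(N^*)$ users and no public data.
- We prove that every sequential scheme needs $\Omega(N^*)$ users. The main step shows that a protocol which is private with confidence $1-\alpha$ can add only a limited amount to the information collected so far.
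- We show that both adaptivity and the failure probability are needed. Without either one, the cost is $\Omega(a_2^2/(p^2\varepsilon^2\eta^2))$.

### B. Related work

Condition (1) is studied for known $P$ in [2], and is an instance of pufferfish privacy [3]. RLDP is introduced in [1] and developed in [4], [5]. Mechanisms that are robust to an estimated distribution are studied for other leakage measures in [6], [7]. In these works the uncertainty set is given in advance or computed from unprotected samples. The closest estimation problem is that of Naim, D'Oliveira and El Rouayheb [8], who estimate the sum of $U$ in each group under (1), with noise levels fixed before the data are collected. We know of no earlier analysis of RLDP in which the uncertainty set is learned from the reports.

Under $\varepsilon$-LDP with $\varepsilon\le1$, learning a distribution on $a$ symbols takes $\Theta(a^2/(\varepsilon^2\eta^2))$ users [9], [10]. Sequential interaction does not help [11]. For non-interactive protocols, a small additive slack in the privacy guarantee does not help either [12]. Our result shows that under (1), interaction and a small failure probability do help when they are combined.

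A different relaxation randomises $S$ and leaves $U$ unprotected [13], [14]. It does not imply (1), and learning $P$ under it takes $\Theta(a_1^2a_2/(\varepsilon^2\eta^2))$ users [13]. Remark 11 gives the corresponding bound for our scheme.

Several of our tools come from elsewhere. Protocol 1 is the UE-CR protocol of [1, Section VII-B] with both unary-encoding probabilities equal to one. Shrinking a confidence region in rounds in order to reduce privacy noise is used for Gaussian estimation in [15], [16]. Our sign round is a variant of the blockwise estimation in [13]. Lemma 12 is a conditional form of the van Trees argument [17], which is applied to LDP in [18]. The log-determinant potential in Lemma 13 is familiar from linear bandits [19], and the removal of coordinates with high leverage is related to [20].

### C. Overview of paper

Section II gives the model and the main theorem. Section III describes the release protocols, and Section IV combines them into an optimal scheme. Section V proves the lower bounds, using two lemmas that are proved in the Appendix. Section VI discusses limitations and open questions.

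## II. Model and Preliminaries

Let $\mathcal X=\mathcal S\times\mathcal U$, with $a_1,a_2\ge2$ and $a=a_1a_2$, and let $\mathcal P_{\mathcal X}$ be the set of distributions on $\mathcal X$. For $P\in\mathcal P_{\mathcal X}$ we write $P_s$ for the probability of group $s$ and $P_{\mathcal U|s}=(P_{u|s})_u$ for its conditional distribution. A protocol is a stochastic matrix $(Q_{y|x})$ with a finite output set. Logarithms are natural, and inequalities between vectors are entrywise. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are universal.

**Definition 1** ([1]). A protocol satisfies $(\varepsilon,\mathcal F)$-RLDP if (1) holds for all $P\in\mathcal F$, all $y$, and all $s,s'$ with $P_s,P_{s'}>0$. It is *private under $P$* if it satisfies $(\varepsilon,\{P\})$-RLDP.

The records $X_1,\dots,X_n$ are drawn independently from $P$. A *scheme* starts with a random seed $\mathcal H_0$ that is independent of the records. At time $t$ it chooses a protocol $Q^t$ as a function of the history $\mathcal H_{t-1}$. User $t$ releases $Y_t=Q^t(X_t)$, and $\mathcal H_t=(\mathcal H_{t-1},Y_t)$. Finally, the scheme computes from $\mathcal H_n$ an estimate $\hat q^s\in\mathbb R^{\mathcal U}$ for each $s$.

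**Definition 2.** A scheme is *$(\varepsilon,\alpha)$-private* if there are sets $\mathcal F_t\subset\mathcal P_{\mathcal X}$, determined by $\mathcal H_{t-1}$, such that $Q^t$ satisfies $(\varepsilon,\mathcal F_t)$-RLDP and
$$\mathbb P_P(P\in\mathcal F_t\text{ for all }t)\ge1-\alpha\quad\text{for every }P\in\mathcal P_{\mathcal X}.$$

Equivalently, for every $P$, with probability at least $1-\alpha$ all the protocols used are private under $P$. Later protocols depend on earlier reports, but this causes no further leakage.

**Lemma 3.** Consider an $(\varepsilon,\alpha)$-private scheme, and let $V_t=(\mathcal H_n,(X_j)_{j\ne t})$. For every $P$, every event $E$ and all $s,s'$ with $P_s,P_{s'}>0$,
$$\mathbb P_P(V_t\in E\mid S_t=s)\le e^\varepsilon\,\mathbb P_P(V_t\in E\mid S_t=s')+\alpha.$$

*Proof.* The variable $W=(\mathcal H_{t-1},(X_j)_{j\neq t})$ is independent of $X_t$ and determines $Q^t$. Given $W$ and $Y_t$, the rest of $V_t$ is independent of $X_t$. So (1) gives the inequality without the term $\alpha$, conditionally on any value of $W$ for which $Q^t$ is private under $P$. The other values of $W$ have probability at most $\alpha$. ∎

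**Definition 4.** A scheme is *$(p,\eta)$-accurate* if $\mathbb P_P(\|\hat q^s-P_{\mathcal U|s}\|_1\le\eta)\ge2/3$ for every $P$ and every $s$ with $P_s\ge p$.

Accuracy is required only for groups of probability at least $p$, while privacy is required for all groups.

**Theorem 5.** There are constants $c,C,\eta_0>0$ with the following property. Let $0<\varepsilon\le1$, $0<p\le1/2$, $0<\eta\le\eta_0$ and $0<\alpha\le1/4$, and let $N^*$ be as in (2).

1. If $\alpha\le\varepsilon/a$, there is an $(\varepsilon,\alpha)$-private, $(p,\eta)$-accurate scheme with at most $CN^*$ users.
2. Every $(\varepsilon,\alpha)$-private, $(p,\eta)$-accurate scheme has at least $cN^*$ users.

**Proposition 6.** In the setting of Theorem 5, consider a $(p,\eta)$-accurate scheme that satisfies one of the following:

1. every $Q^t$ satisfies $(\varepsilon,\mathcal P_{\mathcal X})$-RLDP;
2. every $Q^t$ depends only on the seed, and the scheme is $(\varepsilon,\alpha)$-private with $\alpha\le1/(2a_2)$.

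Then it has at least $c\,a_2^2/(p^2\varepsilon^2\eta^2)$ users.

The first case includes all sequential $\varepsilon$-LDP schemes.

## III. Decoy reporting

All our protocols have the same form. A user submits one answer for every group. The answer for her own group depends on $U$, and the others are decoys.

> **Protocol 1 (Decoy reporting).**
>
> **Input:** for each $s$, a channel $R^s\colon\mathcal U\to\mathcal Y_s$ and a distribution $\nu^s$ on $\mathcal Y_s$; a record $(S,U)$.
>
> 1. Draw $Y^S$ from $R^s(\cdot\mid U)$ with $s=S$.
> 2. For each $s\ne S$, draw $Y^s$ independently from $\nu^s$.
>
> **Output:** $Y=(Y^s)_{s\in\mathcal S}$.

Put $\kappa=\varepsilon/3$, and write $R^sP_{\mathcal U|s}$ for the output distribution of $R^s$ when its input has distribution $P_{\mathcal U|s}$.

**Lemma 7.** Protocol 1 is private under $P$ if for every $s$ with $P_s>0$,
$$|R^sP_{\mathcal U|s}-\nu^s|\le\kappa\,\nu^s.\tag{3}$$

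*Proof.* By (3), $\mathbb P(Y=y\mid S=s)$ lies between $1-\kappa$ and $1+\kappa$ times $\prod_{s'}\nu^{s'}(y^{s'})$. This product does not depend on $s$. Since $\kappa\le1/3$, we have $\log\frac{1+\kappa}{1-\kappa}\le\frac{2\kappa}{1-\kappa}\le\varepsilon$. ∎

The distribution of $Y^s$ is $P_s\,R^sP_{\mathcal U|s}+(1-P_s)\nu^s$. Both this expression and (3) involve only the group $s$, so we can treat the groups separately while using the same users for all of them. In the rest of this section we fix $s$ and omit it from $R^s$ and $\nu^s$. A *round* applies one protocol to $N$ new users.

### A. Size round

Take $\mathcal Y_s=\{\pm1\}$, let $\nu$ be uniform, and let $R(1\mid u)=(1+\kappa)/2$ for all $u$. Then (3) holds for every $P$, and $\mathbb EY^s=\kappa P_s$. Let $\hat p_s$ be the average of the $N$ answers divided by $\kappa$. A variance bound and Hoeffding's inequality give
$$\mathbb E(\hat p_s-P_s)^2\le\frac1{N\kappa^2},\qquad\mathbb P\Big(|\hat p_s-P_s|>\frac p{48}\Big)\le2\exp\Big(-\frac{Np^2\kappa^2}{2\cdot48^2}\Big).\tag{4}$$
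In the next two rounds, $\hat p_s\ge p/2$ is a given number.

### B. Cell round

We pad $\mathcal U$ with symbols of probability zero so that its size $k<2a_2$ is a power of two. Repeated halving gives nested partitions of $\mathcal U$ into $m=1,2,4,\dots,k$ cells of equal size. For a given $m$, let $q_v=\sum_{u\in v}P_{u|s}$ for each cell $v$.

An *envelope* is a probability vector $w$ on the $m$ cells with $w_v\ge1/(3m)$ for all $v$. It is *valid* if $q\le6w$.

A cell round takes an envelope $w$, a probability vector $\bar q$ on the cells (the centre), and a radius $r\in[\kappa,6]$. It uses
$$\gamma=\frac\kappa{2r},\qquad R(v\mid u)=\gamma\mathbf 1\{u\in v\}+(1-\gamma)w_v,\qquad\nu=\gamma\bar q+(1-\gamma)w.$$
Thus the probability $\gamma$ of a truthful answer grows as the radius shrinks. Let $\hat f$ be the empirical distribution of the $N$ answers. The round returns the estimate
$$\tilde q=\bar q+\frac{\hat f-\nu}{\gamma\hat p_s}$$
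and a new centre $\bar q'$, which is a probability vector minimising $\max_v|\bar q'_v-\tilde q_v|/w_v$.

**Lemma 8.** If $|q-\bar q|\le rw$, the cell round satisfies (3), and
$$\mathbb E\|\tilde q-q\|_1\le\frac{2r}p|\hat p_s-P_s|+\frac{4r}{p\kappa}\sqrt{\frac mN}.\tag{5}$$
If moreover $w$ is valid and $|\hat p_s-P_s|\le p/48$, then $|q-\bar q'|\le rw/6$ except with probability $2m\exp(-c_1Np^2\kappa^2/m)$, where $c_1>0$ is a constant.

*Proof.* Since $\gamma\le1/2$, we have $|RP_{\mathcal U|s}-\nu|=\gamma|q-\bar q|\le\kappa w/2\le\kappa\nu$, which is (3). The answers have distribution $f=\nu+P_s\gamma(q-\bar q)$, so
$$\tilde q-q=\Big(\frac{P_s}{\hat p_s}-1\Big)(q-\bar q)+\frac{\hat f-f}{\gamma\hat p_s}.\tag{6}$$
Now (5) follows from $\|q-\bar q\|_1\le r$, from $1/(\gamma\hat p_s)\le4r/(p\kappa)$ and from $\mathbb E\|\hat f-f\|_1\le\sqrt{m/N}$.

Under the additional hypotheses, the first term of (6) is at most $rw/24$ in absolute value. The same holds for the second term if $|\hat f-f|\le p\kappa w/96$. The vector $f$ is a convex combination of $w$, $q$ and $\bar q$, so $f\le12w$. Bernstein's inequality gives
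$$\mathbb P\Big(|\hat f_v-f_v|>\frac{p\kappa w_v}{96}\Big)\le2\exp\Big(-\frac{Np^2\kappa^2w_v}{25\cdot96^2}\Big).$$
Use $w_v\ge1/(3m)$ and sum over $v$. Outside these events $|\tilde q-q|\le rw/12$. Since $q$ is a probability vector, the choice of $\bar q'$ then gives $|\bar q'-\tilde q|\le rw/12$ as well. ∎

### C. Sign round

This round estimates the probabilities of individual symbols when an envelope is available only for the cells. An answer is a pair $(v,\xi)$, where $v$ is a cell and $\xi\in\{\pm1\}^v$. With $\gamma=\kappa/12$, we use
$$\nu(v,\xi)=w_v2^{-|v|},\qquad R(v,\xi\mid u)=(1-\gamma)\nu(v,\xi)+\gamma\,2^{1-|v|}\,\mathbf 1\{u\in v,\ \xi_u=1\}.$$
For an answer $(v,\xi)$, put $Z_u=\xi_u$ if $u\in v$ and $Z_u=0$ otherwise. The estimate $\tilde q_u$ is the average of $Z_u$ over the $N$ answers, divided by $\gamma\hat p_s$.

**Lemma 9.** If $w$ is a valid envelope on $m$ cells, the sign round satisfies (3), and
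$$\mathbb E\|\tilde q-P_{\mathcal U|s}\|_1\le\frac2p|\hat p_s-P_s|+\frac{34\,k}{p\kappa\sqrt{mN}}.\tag{7}$$

*Proof.* The ratio of $RP_{\mathcal U|s}$ to $\nu$ at $(v,\xi)$ is
$$1-\gamma+\frac{2\gamma}{w_v}\sum_{u\in v:\ \xi_u=1}P_{u|s}.$$
This lies in $[1-\gamma,1+11\gamma]$, which gives (3).

Let $v(u)$ be the cell containing $u$. Then $\mathbb EZ_u=\gamma P_sP_{u|s}$, and $\mathbb EZ_u^2\le w_{v(u)}+\gamma q_{v(u)}\le2w_{v(u)}$. By the Cauchy–Schwarz inequality,
$$\sum_u\sqrt{2w_{v(u)}/N}\le k\sqrt{2/(mN)}.$$
Multiplying by $1/(\gamma\hat p_s)\le24/(p\kappa)$ gives the second term of (7). The first term bounds the bias. ∎

## IV. Descent and zoom

A cell round on $m$ cells reduces the radius by a constant factor using $O(mL/(p^2\varepsilon^2))$ users. To start, however, it needs a valid envelope. We obtain one by descending through the partitions, since the probability of a cell bounds the probabilities of its two halves. The costs of the levels form a geometric series.

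Let $C_1,C_2$ be sufficiently large constants, and put
$$N_m=\Big\lceil\frac{C_1mL}{p^2\varepsilon^2}\Big\rceil,\qquad r^*=\max\{\kappa,\eta\sqrt L\}.$$
The remaining parameters depend on the accuracy.

- If $\eta\sqrt L\ge1$, let $m^*$ be the largest power of two not exceeding $\max\{1,k/(\eta\sqrt L)\}$, and let $N=\lceil C_2k^2/(m^*p^2\varepsilon^2\eta^2)\rceil$.
- If $\eta\sqrt L<1$, let $m^*=k$ and $N=\lceil C_2kp^{-2}(\eta^{-2}+L\varepsilon^{-2})\rceil$.

> **Protocol 2 (Descent and zoom).**
>
> **Input:** $\varepsilon,\alpha,p,\eta$.
>
> 1. Run a size round with $N$ users. Call $s$ *active* if $\hat p_s\ge p/2$. For every other group put $\hat q^s=0$, and use a one-point set $\mathcal Y_s$ from now on. Carry out the remaining steps for all active groups in parallel.
> 2. *(Descent.)* Start with the envelope $w=(1)$ on one cell. For each power of two $m<m^*$, in increasing order, run a cell round with centre $w$, radius $6$ and $N_m$ users. Give each half of the cell $v$ the weight $(\bar q'_v+w_v+1/m)/6$, and take these weights as the new $w$.
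> 3. If $\eta\sqrt L\ge1$, run a sign round with $N$ users, put $\hat q^s=\tilde q$, and stop.
> 4. *(Zoom.)* Otherwise put $\bar q=w$ and $r=6$. While $r\ge6r^*$, run a cell round with $N_k$ users and replace $(\bar q,r)$ by $(\bar q',r/6)$.
> 5. Run a last cell round with $N$ users, and put $\hat q^s=\tilde q$.
>
> **Output:** $(\hat q^s)_{s\in\mathcal S}$, with the padding symbols removed.

The uncertainty set $\mathcal F_t$ is $\mathcal P_{\mathcal X}$ in the size round. In a cell round it consists of the $P$ that satisfy $|q-\bar q|\le rw$ for every active group with $P_s>0$. In a sign round the condition is $q\le6w$ instead. By Lemmas 7–9, each $Q^t$ satisfies $(\varepsilon,\mathcal F_t)$-RLDP.

**Theorem 10.** Let $\varepsilon,\eta\in(0,1]$, $p\in(0,1/2]$ and $0<\alpha\le\varepsilon/a$. Protocol 2 uses $O(N^*)$ users. For every $P$ there is an event $\mathcal G$ of probability at least $1-\alpha/4$ on which $P\in\mathcal F_t$ for all $t$, and such that
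$$\mathbb E\big[\|\hat q^s-P_{\mathcal U|s}\|_1\mathbf 1_{\mathcal G}\big]\le\eta/4\quad\text{whenever }P_s\ge p.\tag{8}$$

*Proof.* We first treat the case $\eta\sqrt L\le k$. The choice of parameters then gives $N\ge C_2m^*L/(p^2\varepsilon^2)$.

*Coverage.* Say that the size round *fails* if $|\hat p_s-P_s|>p/48$ for some $s$. Say that a round in step 2 or 4 *fails* if $|q-\bar q'|\le rw/6$ is violated for some active group. Let $\mathcal G$ be the event that no round fails. If the size round does not fail, every group with $P_s\ge p$ is active, and every active group has $P_s>0$.

Until the first failure, the hypotheses of Lemmas 8 and 9 hold by induction. The envelope $(1)$ is valid, and a valid envelope satisfies $|q-w|\le6w$. The new weights in step 2 sum to one and are at least $1/(6m)$, so they form an envelope on $2m$ cells. If the round does not fail, then $q_v\le\bar q'_v+w_v$, so the new envelope is valid. In step 4, a round that does not fail preserves $|q-\bar q|\le rw$, and the radius stays in $[r^*,6]$. Hence $P\in\mathcal F_t$ for all $t$ on $\mathcal G$.

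Step 4 has at most $1+\log_6(1/r^*)\le2/\varepsilon$ rounds. For large $C_1,C_2$, the exponentials in (4) and in Lemma 8 are at most $e^{-5L}=\alpha^5$. Summing over the possible first failures gives
$$\mathbb P(\mathcal G^c)\le2a_1\Big(1+k+\frac{2k}\varepsilon\Big)\alpha^5\le\frac{14a}\varepsilon\alpha^5\le14\alpha^4\le\frac\alpha4,$$
where we used $\alpha\le\varepsilon/a\le1/4$.

*Accuracy.* The event $\mathcal G$ is determined before the last round. If $\eta\sqrt L\ge1$, then (4) and (7) bound the left side of (8) by
$$\frac{36k}{p\kappa\sqrt{m^*N}}\le\frac{108\eta}{\sqrt{C_2}}.$$
If $\eta\sqrt L<1$, the last round has $r<6r^*$, and $(r^*/\kappa)^2\le9\eta^2(\eta^{-2}+L\varepsilon^{-2})$. Then (4) and (5) give the bound
$$\frac{36r^*}{p\kappa}\sqrt{\frac kN}\le\frac{108\eta}{\sqrt{C_2}}.$$
Both bounds are at most $\eta/4$ for large $C_2$.

*Number of users.* The descent uses $O(m^*L/(p^2\varepsilon^2))=O(N)$ users. Put $x=1/(\eta\sqrt L)$.

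If $x\le1$, the total is $O(k\sqrt L/(p^2\varepsilon^2\eta))$. This is $O(N^*)$, because $\sqrt L/\eta=Lx$ is at most $k/\eta^2$ and at most $2L\log(1+x)$.

If $x>1$, step 4 has $O(\log(1+x))$ rounds, and the total is
$$O\Big(\frac k{p^2\eta^2}+\frac{kL\log(1+x)}{p^2\varepsilon^2}\Big).$$
This is $O(N^*)$, because $L\log(1+x)\le Lx^2=\eta^{-2}$.

It remains to treat $\eta\sqrt L>k$. Then $m^*=1$ and the envelope is always valid, so we let $\mathcal G$ be the sure event. By (4) and Chebyshev's inequality, a group with $P_s\ge p$ is inactive with probability at most $4/(Np^2\kappa^2)\le9\eta/C_2$, and its error is then $1$. Together with (7), this gives (8). The number of users is $2N=O(k^2/(p^2\varepsilon^2\eta^2))$. This is $O(N^*)$, because $k/\eta^2\le Lx\le2L\log(1+x)$. ∎

By (8) and Markov's inequality, the error exceeds $\eta$ with probability at most $1/4+\alpha/4<1/3$. This proves part 1 of Theorem 5.

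**Remark 11.** If $P_s\ge p$ for all $s$, the scheme also estimates $P$ itself. Let $\check q^s$ be a probability vector nearest to $\hat q^s$ in $\ell_1$, and put $\hat P_{s,u}=\hat p_s\check q^s_u$. Then
$$\|\hat P-P\|_1\le\sum_s|\hat p_s-P_s|+2\sum_sP_s\|\hat q^s-P_{\mathcal U|s}\|_1.$$
Add $\lceil a_1^2/(\varepsilon^2\eta^2)\rceil$ users to the size round. By (4) and (8), the error is then $O(\eta)$ with probability at least $2/3$. For $p=1/(2a_1)$ the number of users is
$$O\Big(a_1^2\Big(\frac{a_2}{\eta^2}+\frac1{\varepsilon^2\eta^2}+\frac{a_2L\log(2/\eta)}{\varepsilon^2}\Big)\Big).$$
The factors $a_2$, $\varepsilon^{-2}$ and $\eta^{-2}$ occur only in pairs. In the model of [13], where $U$ is left unprotected, all three are multiplied.

## V. Lower bounds

Fix an $(\varepsilon,\alpha)$-private, $(p,\eta)$-accurate scheme with $n$ users, with parameters as in Theorem 5. Put
$$d=a_2-1,\qquad\omega=3p\varepsilon,\qquad\mu=n\omega^2/d.$$

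### A. A family of distributions

Identify $\mathcal U$ with $\{0,\dots,d\}$, write $[d]=\{1,\dots,d\}$, and fix two groups $s\ne s'$. Let
$$\mathcal D=\Big\{z\in[0,\infty)^d:\sum_uz_u\le4d\Big\}.$$
For $z\in\mathcal D$, define $P^z$ by
$$P^z_s=p,\qquad P^z_{s',0}=1-p,\qquad P^z_{u|s}=\frac{z_u}{4d}\quad(u\in[d]),$$
with the remaining mass of group $s$ on the symbol $0$. For $z\notin\mathcal D$, put $P^z=P^{(1,\dots,1)}$. With $\hat z_u=4d\,\hat q^s_u$, accuracy implies
$$\mathbb P_{P^z}(\|\hat z-z\|_1\le4d\eta)\ge2/3\qquad(z\in\mathcal D).\tag{9}$$

For a protocol $Q$, put $\nu_y=Q_{y|s',0}$. If $\nu_y>0$, define
$$\ell_y(z)=\frac{\mathbb P_{P^z}(Y=y)}{\nu_y}=1-p+\frac p{\nu_y}\sum_{u=0}^dP^z_{u|s}Q_{y|s,u}.$$
On $\mathcal D$ this function is affine and at least $1/2$. If $Q$ is private under $P^z$, then every output of positive probability has $\nu_y>0$, and
$$1-p(1-e^{-\varepsilon})\le\ell_y(z)\le1+p(e^\varepsilon-1).\tag{10}$$
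This interval contains $1$ and has length $2p\sinh\varepsilon\le\omega$.

Call a history *regular* if all its outputs have $\nu_y>0$. On the event that all protocols are private under $P^z$, the history is almost surely regular. For a regular history, let $\ell_t$ be the function belonging to $Q^t$ and $Y_t$, let $g_t$ be its gradient, and put
$$J_t=\sum_{i\le t}g_ig_i^{\mathsf T}.$$
On $\mathcal D$, the likelihood of $\mathcal H_t$ is proportional to $\Lambda_t=\prod_{i\le t}\ell_i$, and
$$-\nabla^2\log\Lambda_t=\sum_{i\le t}\frac{g_ig_i^{\mathsf T}}{\ell_i^2}\preceq4J_t.\tag{11}$$

### B. Growth of information

For $A\subset[d]$, let $J[A]$ be the corresponding principal submatrix of a positive semidefinite matrix $J$. For $\lambda>0$, define
$$\Phi_\lambda(J,A)=\log\det\big(I+J[A]/\lambda\big)\ge0,\qquad H=J[A]\big(J[A]+\lambda I\big)^{-1}.$$
Then $0\preceq H\prec I$ and $I-H=(I+J[A]/\lambda)^{-1}$. For $u\in A$, Cramer's rule gives
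$$\Phi_\lambda(J,A\setminus\{u\})-\Phi_\lambda(J,A)=\log(1-H_{uu})\le-H_{uu}\le0.\tag{12}$$

We run the scheme on $P^z$ for a random $z=\theta+\zeta$. The entries of $\theta$ are independent with density $30\theta^2(1-\theta)^2$ on $[0,1]$, and $\zeta\in(0,\infty)^d$ is independent of $\theta$. The two parts have different roles: $\theta$ makes $z$ hard to estimate, and $\zeta$ makes privacy hard to certify.

Let $\mathcal E(\lambda,\phi)$ be the event that

- $\mathcal H_n$ is regular,
- $\sum_u\zeta_u\le2d$, and
- $\Phi_\lambda(J_n,A)\le\phi d$ for some $A\subset[d]$ with $|A|\ge3d/4$.

The first lemma says that an accurate scheme must make $\Phi_\lambda$ large. The second says that a private scheme can increase it only slowly. Both are proved in the Appendix.

**Lemma 12.** There is a constant $C_3$ such that, for any distribution of $\zeta$, any $\lambda\ge800$ and any $\phi\ge0$ with $\mathbb P(\mathcal E(\lambda,\phi))\ge1/2$,
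$$\eta^{-2}\le C_3\big(1+\lambda(e^{2\phi}-1)\big).$$

**Lemma 13.** There is a constant $\lambda_0\ge800$ with the following property. Suppose that
$$\lambda\ge\lambda_0,\qquad1\le T\le\min\{d,\lambda\},\qquad9\lambda T\le L,$$
and that either $T=1$ or $\lambda\ge128\mu$. Let the $\zeta_u$ be independent with density proportional to $\zeta^\lambda e^{-\lambda\zeta}$. Then $\mathcal E(\lambda,16\mu/(\lambda T))$ has probability at least $1/2$.

We also use a limiting form of Lemma 12. Take $\zeta=(1,\dots,1)$, and suppose that with probability at least $1/2$ the history is regular and $\operatorname{tr}J_n\le\tau d$. Since $\Phi_\lambda(J_n,[d])\le\operatorname{tr}J_n/\lambda$, we can take $\phi=\tau/\lambda$ and let $\lambda\to\infty$. This gives
$$\eta^{-2}\le C_3(1+2\tau).\tag{13}$$

### C. Proofs of the lower bounds

*Proof of Theorem 5, part 2.* We prove the two terms of (2) separately.

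For the first term, take $\zeta=(1,\dots,1)$. Then $P^z_{u|s}\ge1/(4d)$ for $u\in[d]$, and $P^z_{0|s}\ge1/2$. The gradient $g$ of $\ell_y$ has entries $p(Q_{y|s,u}-Q_{y|s,0})/(4d\nu_y)$. If $Q$ is private under $P^z$, then
$$\|g\|_2\le\|g\|_1\le\frac p{\nu_y}\sum_{u=0}^dP^z_{u|s}Q_{y|s,u}\le pe^\varepsilon\le3p.$$
So (13) holds with $\tau=9np^2/d$. For small $\eta_0$ this gives $n=\Omega(d/(p^2\eta^2))$.

For the second term we must show that
$$\mu=\Omega\Big(\min\Big\{\frac d{\eta^2},\ L\log\Big(1+\frac1{\eta\sqrt L}\Big)\Big\}\Big).\tag{14}$$
For all $\lambda$ and $T$ allowed in Lemma 13, the two lemmas give
$$\eta^{-2}\le C_3\Big(1+\lambda\big(e^{32\mu/(\lambda T)}-1\big)\Big).\tag{15}$$

*Case 1: $L\ge9\lambda_0$ and $\mu\ge L/1152$.* Take $T=1$ and $\lambda=L/9$. Then (15) gives $\eta^{-2}\le C_3Le^{288\mu/L}$. Hence
$$\log\Big(1+\frac1{\eta\sqrt L}\Big)\le\log(1+\sqrt{C_3})+\frac{144\mu}L=O\Big(\frac\mu L\Big),$$
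which implies (14).

*Case 2: $L\ge9\lambda_0$ and $\mu<L/1152$.* Take
$$\lambda=\max\{128\mu,\lambda_0\},\qquad T=\min\Big\{d,\ \lambda,\ \frac L{9\lambda}\Big\}.$$
Then $\lambda\le L/9$, so $T\ge1$. The exponent in (15) is at most $1/4$, so $\eta^{-2}\le C_3(1+64\mu/T)$. Moreover,
$$\frac\mu T=\max\Big\{\frac\mu d,\frac\mu\lambda,\frac{9\mu\lambda}L\Big\}\le\frac\mu d+\frac{1152\mu^2}L+\lambda_0.$$
For small $\eta_0$ it follows that $\mu=\Omega(\min\{d/\eta^2,\sqrt L/\eta\})$. This implies (14), because $\log(1+x)\le x$.

*Case 3: $L<9\lambda_0$.* Let $\mathbb P_0$ be the distribution of the history when every record equals $(s',0)$. Fix $z\in[0,1]^d$, and put
$$W=\prod_{t\le n}\ell_t(z)\,\mathbf 1\{Q^t\text{ is private under }P^z\}.$$
Whenever $Q^t$ is private under $P^z$, the factor $\ell_t(z)$ has conditional mean $1$ under $\mathbb P_0$. By (10), its conditional second moment is at most $1+\omega^2$. Hence $\mathbb E_0W^2\le e^{n\omega^2}=e^{\mu d}$.

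Under $P^z$, with probability at least $2/3-1/4=5/12$, all protocols are private and the event in (9) occurs. By the Cauchy–Schwarz inequality,
$$\Big(\frac5{12}\Big)^2\le\big(\mathbb E_0[W\mathbf 1\{\|\hat z-z\|_1\le4d\eta\}]\big)^2\le e^{\mu d}\,\mathbb P_0(\|\hat z-z\|_1\le4d\eta).$$
Integrate over $z\in[0,1]^d$. An $\ell_1$-ball of radius $4d\eta$ has volume $(8d\eta)^d/d!\le(8e\eta)^d$, so $\mu\ge\log(1/(48e\eta))$. Since $1<L<9\lambda_0$, this implies (14) for small $\eta_0$. ∎

*Proof of Proposition 6.* The simplex $\mathcal D$ has $a_2$ vertices, namely $0$ and the vectors $4d\,e_u$. With probability at least $1/2$, all protocols are private under $P^z$ for every vertex $z$. In the first case this is certain. In the second case it follows from a union bound, since the distribution of the protocols does not depend on $P$.

On this event the protocols are private on all of $\mathcal D$, because the constraints (1) are affine in $z$. In particular, the history is regular. Applying (10) at $0$ and at $4d\,e_u$ shows that every entry of $g_t$ is at most $\omega/(4d)$ in absolute value. So (13) holds with $\tau=n\omega^2/(16d^2)$, and the claim follows. ∎

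## VI. Conclusion and future work

RLDP can be run without unprotected records. The confidence sets can be learned from the reports, and (2) is the optimal cost of estimating the conditional distributions in this way. At high accuracy, the factor $a_2/\varepsilon^2$ that LDP adds to this cost disappears.

The guarantee depends on the model. The records must be independent and identically distributed, and the attacker must not have separate knowledge of the targeted user's $U$. Earlier users must also follow the protocol, since false reports could move the confidence set and expose later users. It would be useful to know the cost of tolerating a fraction of such reports.

We have not optimised the constants or evaluated the scheme numerically. Other open questions are the case $\varepsilon>1$, the cost when the number of rounds is limited, and whether the lower bound persists if only the conclusion of Lemma 3 is required.

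## Appendix: Proofs

### A. Proof of Lemma 12

Put
$$D_u=\mathbb E\Big[\frac2{\theta_u^2}+\frac2{(1-\theta_u)^2}\ \Big|\ \zeta,\mathcal H_n\Big].$$
Direct integration gives $\mathbb ED_u=40$, so $\sum_uD_u\le800d$ with probability at least $0.95$. Fix a value of $(\zeta,\mathcal H_n)$ for which this inequality and $\mathcal E(\lambda,\phi)$ both hold. Such values have probability at least $0.45$.

At most $d/4$ indices have $D_u>3200$. Removing them from $A$ leaves a set $B$ with $|B|\ge d/2$, and $\Phi_\lambda(J_n,B)\le\phi d$ by (12). Define
$$K=4\big(J_n[B]+800I\big),\qquad\sigma_u^2=(K^{-1})_{uu}\quad(u\in B).$$

Since $\zeta+[0,1]^d\subset\mathcal D$, the conditional density of $\theta$ is
$$f(\theta)\propto\Lambda_n(\zeta+\theta)\prod_u\theta_u^2(1-\theta_u)^2.$$
This polynomial and its gradient vanish on the boundary of the cube. For any vector $v$ supported on $B$, integration by parts and (11) give
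$$\mathbb E_f(\partial_v\log f)^2=-\mathbb E_f\,\partial_v^2\log f\le4v^{\mathsf T}J_nv+\sum_uv_u^2D_u\le v^{\mathsf T}Kv.$$

Fix $u\in B$ and take $v=K^{-1}e_u/\sigma_u^2$, so that $v_u=1$ and $v^{\mathsf T}Kv=\sigma_u^{-2}$. Let $\psi(\theta)$ be $\zeta_u+\theta_u-\hat z_u$ clipped to the interval $[-\sigma_u/40,\sigma_u/40]$. Integration by parts and the Cauchy–Schwarz inequality give
$$\mathbb P_f\Big(|z_u-\hat z_u|<\frac{\sigma_u}{40}\Big)=\mathbb E_f\,\partial_v\psi=-\mathbb E_f[\psi\,\partial_v\log f]\le\frac1{40}.$$
By Markov's inequality, with conditional probability at least $0.95$ the indices with $|z_u-\hat z_u|<\sigma_u/40$ carry at most half of $\sum_{u\in B}\sigma_u$. In that case
$$\|z-\hat z\|_1\ge\frac1{80}\sum_{u\in B}\sigma_u\ge\frac{|B|}{80}(\det K)^{-1/(2|B|)}.$$
The last step uses the AM–GM inequality and Hadamard's inequality for $K^{-1}$.

Minkowski's determinant inequality states that $\det(\cdot)^{1/|B|}$ is superadditive on positive semidefinite matrices of order $|B|$. Hence
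$$\det(J_n[B]+800I)^{1/|B|}+(\lambda-800)\le\det(J_n[B]+\lambda I)^{1/|B|}\le\lambda e^{2\phi}.$$
So $(\det K)^{1/|B|}\le4\Gamma$, where $\Gamma=800+\lambda(e^{2\phi}-1)$.

Altogether, with probability at least $0.45\cdot0.95>1/3$, we have $z\in\mathcal D$ and $\|z-\hat z\|_1\ge d/(320\sqrt\Gamma)$. By (9), this forces $4\eta\ge1/(320\sqrt\Gamma)$, which proves the lemma. ∎

### B. Proof of Lemma 13

We prove the statement conditionally on any fixed $\theta\in[0,1]^d$. Let $\Pi_t$ be the conditional distribution of $\zeta$ given $\mathcal H_t$. The idea is that certain shifts of $\zeta$ cannot yet be excluded with confidence $1-\alpha$. The next protocol must then be private both before and after the shift, and this bounds its gradient.

**Step 1: typical histories.** Let $b(x)=x^{-2}\mathbf 1\{x<1/2\}$. Choose $\lambda_0\ge800$ so that for all $\lambda\ge\lambda_0$ and all $d$,
$$\mathbb P\Big(\sum_u\zeta_u>2d\Big)\le\frac1{100},\qquad\lambda\,\mathbb Eb(\zeta_1)\le\frac1{160}.$$
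The first inequality follows from Chebyshev's inequality, as $\zeta_u$ has mean $1+1/\lambda$ and variance $(\lambda+1)/\lambda^2$. For the second, Stirling's formula gives $\mathbb Eb(\zeta_1)=O\big(\sqrt\lambda\,(\sqrt e/2)^\lambda\big)$.

Let $\mathcal B$ be the event that some $Q^t$ is not private under $P^{\theta+\zeta}$. Then $\mathbb P(\mathcal B)\le\alpha\le e^{-9\lambda}<1/100$. Call an index $u$ *spoilt* from the first time $t$ at which $\mathbb E[b(\zeta_u)\mid\mathcal H_t]>1/(2T)$. By Doob's maximal inequality and $T\le\lambda$, each index is ever spoilt with probability at most $1/80$. Consider the following events:

- (a) $\mathbb P(\mathcal B\mid\mathcal H_t)\le10\alpha$ for all $t$;
- (b) $\Pi_t(\sum_u\zeta_u>2d)\le1/8$ for all $t$;
- (c) at most $d/8$ indices are ever spoilt;
- (d) $\mathcal H_n$ is regular and $\sum_u\zeta_u\le2d$.

By Doob's and Markov's inequalities, they fail with probabilities at most $0.1$, $0.08$, $0.1$ and $0.02$, respectively. It suffices to show that together they imply $\mathcal E(\lambda,16\mu/(\lambda T))$, so we assume all four.

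We maintain a set $A$, which initially is $[d]$. At each time $t=0,\dots,n-1$ we first delete the spoilt indices. Then, as long as the matrix $H$ formed from $J_t[A]$ has a diagonal entry $H_{uu}>1/T$, we delete such an index $u$ and recompute $H$. In Steps 2 and 3 we fix $t$, take $A$ and $H$ after these deletions, and write $J=J_t[A]$. Vectors in $\mathbb R^A$ are extended by zero.

**Step 2: shifts that cannot be excluded.** Call $\delta\in\mathbb R^A$ *cheap* if $\delta=\rho e_u+h$ for some $u\in A$ and $h\in\mathbb R^A$, where
$$0\le\rho\le\frac T4,\qquad\|h\|_\infty\le\frac14,\qquad\|h\|_2^2\le\frac T{16},\qquad\delta^{\mathsf T}J\delta\le\frac{\lambda T}{16}.$$
We claim that
$$|g_{t+1}^{\mathsf T}\delta|\le\omega\quad\text{for every cheap }\delta.\tag{16}$$

Let $\mathcal K$ be the set of $\zeta$ for which $Q^{t+1}$ is private under $P^{\theta+\zeta}$. This set is determined by $\mathcal H_t$, and $\Pi_t(\mathcal K^c)\le10\alpha$ by (a). Let $G$ be the set of $\zeta\in(0,\infty)^d$ satisfying
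$$\zeta\in\mathcal K,\qquad\sum_j\zeta_j\le2d,\qquad\zeta_u\ge\frac12,\qquad\sum_jh_j^2\,b(\zeta_j)\le\frac14.$$
Each condition fails with $\Pi_t$-probability at most $1/8$. For the first two this follows from (a) and (b). For the last two it follows from Markov's inequality, because no index in $A$ is spoilt. Thus $\Pi_t(G)\ge1/2$.

For $\zeta\in G$ put $r_j=\delta_j/\zeta_j$. Treating the cases $\zeta_j\ge1/2$ and $\zeta_j<1/2$ separately, we obtain
$$|r_j|\le\frac12\ \ (j\ne u),\qquad\sum_{j\ne u}r_j^2\le4\|h\|_2^2+\frac14\le\frac T2,\qquad-\frac12\le r_u\le T.$$
Let $M=2T$. The vectors $\zeta+\delta$ and $\zeta-\delta/M$ have positive entries. Also $\|\delta\|_1\le T/4+\sqrt{dT}/4\le d/2$. So the segment between these two vectors, translated by $\theta$, lies in $\mathcal D$.

For a function $F$, put
$$\Delta F=F(\zeta+\delta)+MF(\zeta-\delta/M)-(M+1)F(\zeta).$$
This vanishes when $F$ is affine. For the log-likelihood, Taylor's formula and (11) give
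$$\Delta\log\Lambda_t(\theta+\cdot)\ge-2(1+1/M)\,\delta^{\mathsf T}J\delta\ge-\lambda T.$$
For the logarithm of the prior density, $\Delta$ equals
$$\lambda\sum_j\big[\log(1+r_j)+M\log(1-r_j/M)\big].$$
Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, each bracket with $j\ne u$ is at least $-2r_j^2$. These brackets therefore sum to at least $-T$. The bracket with $j=u$ is at least $-(M+1)\log2\ge-3T$.

Hence the density $f$ of $\Pi_t$ satisfies $\Delta\log f\ge-5\lambda T$, that is,
$$f(\zeta)^{M+1}\le e^{5\lambda T}f(\zeta+\delta)\,f(\zeta-\delta/M)^M\qquad(\zeta\in G).$$
Take $(M+1)$-th roots, integrate over $G$, and apply Hölder's inequality. This gives
$$\Pi_t(G)^{M+1}\le e^{5\lambda T}\,\Pi_t(G+\delta)\,\Pi_t(G-\delta/M)^M,$$
and therefore
$$\Pi_t(G+\delta)\ge2^{-3T}e^{-5\lambda T}>10e^{-9\lambda T}\ge10\alpha.$$
So $G+\delta$ meets $\mathcal K$. There is thus a $\zeta\in G$ such that $Q^{t+1}$ is private under both $P^{\theta+\zeta}$ and $P^{\theta+\zeta+\delta}$. Both parameters lie in $\mathcal D$, so (10) gives (16).

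**Step 3: the gain from one user.** Let $g$ be the restriction of $g_{t+1}$ to $A$, and put $V=g^{\mathsf T}(I-H)g$. We apply (16) twice to show that
$$V\le16\omega^2/T.\tag{17}$$

First take $u\in A$ and $\delta=\frac T4(I-H)e_u$, so that $\rho=T/4$ and $h=-\frac T4He_u$. We have
$$|H_{ju}|\le\sqrt{H_{jj}H_{uu}}\le\frac1T,\qquad\|He_u\|_2^2\le H_{uu}\le\frac1T,$$
and $(I-H)J(I-H)=\lambda(H-H^2)\preceq\lambda H$. Hence $\delta$ is cheap. Applying (16) for every $u\in A$ gives
$$\|(I-H)g\|_\infty\le4\omega/T.\tag{18}$$

Next, assuming $V>0$, take
$$\delta=\beta(I-H)g,\qquad\beta=\min\Big\{\frac T{16\omega},\sqrt{\frac T{16V}}\Big\}.$$
By (18), $\|\delta\|_\infty\le1/4$. Moreover,
$$\delta^{\mathsf T}J\delta+\lambda\|\delta\|_2^2=\lambda\beta^2V\le\lambda T/16.$$
So $\delta$ is cheap with $\rho=0$, and (16) gives $\beta V\le\omega$. For either value of $\beta$, this is (17).

**Step 4: summation.** By the matrix determinant lemma and (17), passing from $J_t$ to $J_{t+1}$ increases $\Phi_\lambda(\cdot,A)$ by
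$$\log\big(1+g^{\mathsf T}(J+\lambda I)^{-1}g\big)=\log(1+V/\lambda)\le\frac{16\omega^2}{\lambda T}.$$
The potential starts at zero, and by (12) deletions never increase it. At the end, therefore,
$$\Phi_\lambda(J_n,A)\le\frac{16n\omega^2}{\lambda T}=\frac{16\mu}{\lambda T}\,d.$$

It remains to count the deleted indices. By (c), at most $d/8$ are deleted because they are spoilt. If $T=1$ there are no other deletions, since $H_{uu}<1$. Otherwise $\lambda\ge128\mu$, and by (12) each other deletion lowers the potential by more than $1/T$. The potential is nonnegative, so there are at most $16\mu d/\lambda\le d/8$ such deletions. In both cases $|A|\ge3d/4$, which completes the proof. ∎
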